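# Unimodal Regression of Pure Noise: A Limit Law for the $L_1$ and $L_2$ Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A unimodal regression is found by tabulating the isotonic regression errors of all prefixes and suffixes and choosing the best split. We determine what this choice does to $n$ independent, identically distributed, equally weighted observations. Let $T_n$ be the normalized amount by which the unimodal fit improves on the true constant. We show that
$$ET_n=(1+3\sqrt3)\log n-\tfrac92\log\log n+O(\log\log\log n),$$
and that $T_n$ is asymptotically normal on the scale $\sqrt{3\log n}$. For the $L_1$ metric this holds for every log-concave noise density. For the $L_2$ metric it holds for noise with an exponential moment whose upper sub-Gaussian constant $\kappa$ is below $3/2$, which includes Gaussian noise. Under these conditions, continuous noise produces $(1+\sqrt3+o(1))\log n$ level sets, in probability. The threshold $3/2$ is sharp: for finite $\kappa>3/2$ the leading constant of $T_n$ is larger, and we determine it.

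**Keywords and phrases:** unimodal regression, umbrella ordering, prefix isotonic regression, median regression, likelihood ratio test, level sets, branching random walk

## 1 Introduction

Given data $y_1,\dots,y_n$ and a loss $\rho$, the *gain* of a vector $\hat y$ is
$$\sum_{i=1}^n\bigl[\rho(y_i,0)-\rho(y_i,\hat y_i)\bigr].$$
For $0\le m\le n$, the *fit with split $m$* is the increasing isotonic regression on $1\dots m$ followed by the decreasing isotonic regression on $m+1\dots n$. A split of largest gain gives a unimodal regression. Let $T_n$ be its gain and $S_n$ its number of level sets. When an $L_1$ isotonic regression is not unique we use the largest one.

Stout [18] showed how to compute the errors of all splits in two scans of the data. We ask how much is gained by picking the best of them when there is no signal. The $y_i$ are independent copies of a variable $y$, in one of two settings.

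- **$L_2$.** Here $\rho(y,a)=(y-a)^2$, $Ey=0$, $Ey^2=1$, $Ee^{t|y|}<\infty$ for some $t>0$, and
$$\kappa=\sup_{t>0}\,2t^{-2}\log Ee^{ty}<\infty.$$
Always $\kappa\ge1$, with equality for Gaussian noise.
- **$L_1$.** Here $y$ has a log-concave density $f$ with median 0, and $\rho(y,a)=4f(0)|y-a|$. Gains are scale invariant, so we take $f(0)=1/2$. In this setting we define $\kappa=1$.

For $L_2$, $T_n=\sum\hat y_i^2$ is the total squared estimation error. For Gaussian noise with $L_2$, and Laplace noise with $L_1$, $T_n$ is twice the log likelihood ratio against an umbrella alternative with unknown peak.

When $\kappa<3/2$ we prove the expansion in the abstract, and
$$\frac{T_n-(1+3\sqrt3)\log n}{\sqrt{3\log n}}\ \Longrightarrow\ N(0,1).$$
When $\kappa\ge3/2$ we prove that $T_n/\log n\to1+2\kappa\sqrt{\kappa/(\kappa-1)}$ in probability.

The constant $3\sqrt3$ can be guessed as follows. Near a split, positive level sets occur at rate one per unit of log length, and each gains roughly a $\chi^2_1$ variable. Their total therefore has moment generating function about $n^{s-1}$, where $s=(1-2\theta)^{-1/2}$. A union bound over the splits gives $(s/\theta)\log n$, and the minimum of $s/\theta$ is $3\sqrt3$, at $\theta=1/3$. The main work is to control the dependence between splits.

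Section 2 reviews earlier results. Section 3 studies individual level sets, Section 4 a single split, and Section 5 the maximum over splits. Section 6 deduces the results on $T_n$ and $S_n$, and Section 7 has final comments.

Throughout, $L=\log n$, $n$ is large, and $Z$ is standard normal. The positive constants $C$ and $\delta$ may change from line to line. They depend only on the noise and on fixed parameters such as $\theta$. The data are extended to an i.i.d. sequence indexed by all integers.

## 2 Previous Work

Isotonic regression of noise is well understood. For continuous noise its level sets behave like the cycles of a random permutation, so there are about $\log n$ of them. This goes back to Sparre Andersen [16], Spitzer [17] and Brunk [6]. We use the Poisson form developed by Abramson and Pitman [1]. The expected $L_2$ gain is exactly $1+\frac12+\dots+\frac1n$ [15]. Groeneboom and Pyke [9] proved asymptotic normality, with centering $\log n$ and variance $3\log n$, for the analogous statistic for monotone densities. Tests against a fixed order are treated in [12].

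For unimodal least squares, Chatterjee and Lafferty [7], Bellec [4], and Flammarion, Mao and Rigollet [8] proved adaptive risk bounds. For Gaussian noise these give $ET_n=O(\log n)$, but they do not identify the constant. Baraud [3] showed that the unknown mode can destroy the robustness of isotonic least squares to unequal variances. We know of no earlier limit law for $T_n$ or $S_n$, in either metric.

The constant $\kappa$ also governs the best single interval, whose positive gain is about $2\kappa\log n$ [13]. Our $\log\log n$ term is of the kind Bramson [5] found for branching Brownian motion. The barrier and second moment method in Section 5 comes from branching random walks, in particular from Aïdékon and Shi [2]. Here there is no tree supplying independence, and Lemmas 2 and 3 take its place.

## 3 Level Sets and Their Gains

For $L_2$ let $\psi(y,\lambda)=2(y-\lambda)$. For $L_1$ let $\psi(y,\lambda)$ be $2$ if $y\ge\lambda$ and $-2$ otherwise. Then $\psi$ is nondecreasing in $y$ and nonincreasing in $\lambda$, and $\rho(y,0)-\rho(y,a)=\int_0^a\psi(y,\lambda)\,d\lambda$. For a block $B$ of observations define
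$$\Psi_B(\lambda)=\sum_{i\in B}\psi(y_i,\lambda),\qquad x(B)=\Psi_B(0),$$
$$v(B)=\max\{\lambda:\Psi_B(\lambda)\ge0\},\qquad g(B)=\int_0^{v(B)}\Psi_B(\lambda)\,d\lambda.$$
The *value* $v$ is the mean or the largest median. The gain $g$ satisfies $0\le g\le|xv|$. Put $g^+=g\,1\{v>0\}$ and $g^-=g\,1\{v<0\}$.

The next two facts are classical.

> **Observation 1:** In the decreasing isotonic regression, $\{i:\hat y_i\ge\lambda\}$ is the longest prefix maximizing $\Psi(\lambda)$. Indeed, the gain of any vector is $\int_0^\infty\Psi_{\{\hat y\ge\lambda\}}(\lambda)\,d\lambda-\int_{-\infty}^0\Psi_{\{\hat y<\lambda\}}(\lambda)\,d\lambda$, and these prefixes are nested, so they optimize all the integrands at once. The same holds for increasing regression with suffixes.

> **Observation 2:** An isotonic regression of $j$ observations can be cut, possibly at random, into consecutive blocks $B$ on which it equals $v(B)$, with the following law. The blocks are distributed as the cycles of a uniform permutation of $j$ items, filled with independent observations. For continuous noise the blocks are the level sets. A proof is in Appendix A.

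Define
$$Q_m(\lambda;r,r')=\max_{m-r\le i\le m\le j\le m+r'}\Psi_{(i,j]}(\lambda),\qquad G_m(r,r')=\int_0^\infty Q_m(\lambda;r,r')\,d\lambda.$$
We omit $r'$ when $r'=r$, and omit $m$ when $m=0$. Both quantities are nondecreasing in $r$, in $r'$, and in every observation. Observation 1 gives
$$T_n=\max_{0\le m\le n}\bigl[A_m+G_m(m,n-m)+A'_{n-m}\bigr].\tag{1}$$
The middle term is the gain of the positive level sets. The term
$$A_m=\int_{-\infty}^0\max_{0\le j\le m}\bigl(-\Psi_{(0,j]}(\lambda)\bigr)\,d\lambda$$
is the gain of the negative level sets on the left, and is nondecreasing in $m$. The term $A'$ is defined in the same way from the right end.

**Lemma 1** *For a block of $\ell$ independent observations:*

(a) $P(|x_\ell|>t\sqrt\ell)+P(|v_\ell|>t/\sqrt\ell)\le Ce^{-\delta t}$ *for $t\ge0$;*

(b) $\sup_\ell Ee^{\theta g_\ell^+}<\infty$ *for each $\theta<1/(2\kappa)$;*

(c) $\sup_{t\ge0}\bigl|P(g^\pm_\ell>t)-\tfrac12P(Z^2>t)\bigr|\le C\ell^{-\delta}$.

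The proof depends on the metric.

### 3.1 $L_2$ Level Sets

Here $x_\ell=2\ell v_\ell$ and $g_\ell=\ell v_\ell^2$. Part (a) is Bernstein's inequality. Part (b) follows from the Chernoff bound $P(g_\ell^+>t)\le e^{-t/(2\kappa)}$. Part (c) is the Berry–Esseen theorem.

### 3.2 $L_1$ Level Sets

It suffices to treat the positive side. The negative side follows by reflection, since the gain does not depend on which median is used.

Let $\Lambda(\lambda)=-\log(2P(y>\lambda))$. A log-concave density has nondecreasing hazard rate, so $\Lambda'\ge\Lambda'(0)=1$. Hence $p=P(y\ge\lambda)\le e^{-\lambda}/2$ for $\lambda\ge0$, and
$$P(v_\ell\ge\lambda)\le(4p(1-p))^{\ell/2}\le e^{-\delta\ell\min(\lambda,\lambda^2)}.$$
Together with Hoeffding's inequality for $x_\ell$, this proves (a).

Condition on the number $k$ of positive observations. Their images under $\Lambda$ are independent standard exponentials. Let $g'$ be the positive gain after this transformation. The exponential spacings give
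$$g'=\sum_{\ell/2<i\le k}\frac{2(2i-\ell)}{i}\,E_i,$$
with $E_i$ independent standard exponentials.

Since $f$ is Lipschitz near 0, the substitution $\tau=\Lambda(\lambda)$ has $1-C\tau\le d\lambda/d\tau\le1$. Thus $(1-Cv')g'\le g^+_\ell\le g'$, where $v'=\Lambda(\max(v_\ell,0))$. The variable $v'$ is the positive part of a Laplace sample median, so it also obeys (a).

For (b), let $0\le\theta<1/2$, $p_k=\binom\ell k2^{-\ell}$, $j=\lfloor\ell/2\rfloor$ and $k>j$. The last term of $g'$ is at most $2E_k$. Jensen's inequality applied to the other terms gives
$$E[e^{\theta g'}\mid k]\le\frac1{1-2\theta}\Bigl(\prod_{i=j+1}^{k-1}\frac i{\ell-i}\Bigr)^{2\theta}.$$
The product equals $\binom{\ell-1}{j}/\binom{\ell-1}{k-1}\le2p_j/p_k$. Since $p_k\le C\ell^{-1/2}e^{-\delta(k-\ell/2)^2/\ell}$, the sum $\sum_kp_k^{1-2\theta}p_j^{2\theta}$ is bounded. This proves (b).

For (c), let $z=(2k-\ell)_+/\sqrt\ell$. Given $k$, the mean of $g'$ is $z^2+O((1+z)^3\ell^{-1/2})$ and its variance is $O((1+z)^3\ell^{-1/2})$. Also $E[g'v']=O(\ell^{-1/2})$. Hence $E|g^+_\ell-z^2|=O(\ell^{-1/4})$, and $g_\ell^+=0$ when $z=0$. Part (c) now follows from Markov's inequality, Berry–Esseen for $z$, and the Hölder continuity of the distribution function of $Z^2$. □

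## 4 A Single Split

Fix $0\le\theta<1/(2\kappa)$ and put $s=(1-2\theta)^{-1/2}$. Part (c) of Lemma 1, with part (b) at a slightly larger $\theta$, bounds the difference in (c) for $g^+_\ell$ by $C\ell^{-\delta}e^{-(\theta+\delta)t}$. In particular
$$Ee^{\theta g_\ell^+}=\tfrac12(1+s)+O(\ell^{-\delta}).\tag2$$

### 4.1 Random Windows

For $\nu\ge1$ let $N,N'$ be independent of each other and of the data, with $P(N\ge j)=P(N'\ge j)=e^{-j/\nu}$. Fit an increasing regression to the $N$ points left of split 0, and a decreasing one to the $N'$ points on its right.

By Observation 2 and the theorem of Shepp and Lloyd [14] (see [1, Lemma 6]), the blocks form a Poisson process $\Pi$. Blocks of length $\ell$ occur at rate $2e^{-\ell/\nu}/\ell$ and contain independent observations. By Observation 1,
$$Q(\lambda;N,N')=\sum_{B\in\Pi:\ v(B)\ge\lambda}\Psi_B(\lambda),\tag3$$
and the maximum is attained on the union of these blocks.

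*Class $k$* consists of the blocks with $e^{k-1}\le\ell<e^k$. Let $\xi_k$ be the sum of $g^+$ over class $k$. Put $\Gamma_k=\xi_1+\dots+\xi_k$ and $\Gamma=\Gamma_\infty=G(N,N')$.

If $X$ is the sum of $g^+$ over the blocks with $a\le\ell<b$, where $1\le a\le\min(b,\nu)$, then (2) and the exponential formula for Poisson processes give
$$Ee^{\theta X}=\Theta\bigl((\min(b,\nu)/a)^{s-1}\bigr).\tag4$$

When $\nu=R$, the event $N,N'\ge\lfloor R\rfloor$ is independent of the data and has probability at least $e^{-2}$. We call it *covering*. In an upper bound for a nonnegative function of the data, covering may be assumed at the cost of a factor $e^2$. For example,
$$Ee^{\theta G(R)}\le CR^{s-1}.\tag5$$

To *tilt* a set of classes is to use the probability measure $P^\theta$ with density proportional to $e^{\theta X}$, where $X$ is their total positive gain. This multiplies their intensity by $e^{\theta g^+}$ and leaves the classes independent.

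A tilted $\xi_k$ is compound Poisson. Let $\mu_k(t)$ be its rate of jumps larger than $t$, and let $\mu(t)=E[e^{\theta Z^2};Z^2>t]$. The estimate preceding (2) gives $\int_0^\infty|\mu_k-\mu|\le C(e^{-\delta k}+e^k/\nu)$. Take independent unit-rate Poisson counting processes $\mathcal N_k$, realize $\xi_k$ as $\int_0^\infty\mathcal N_k(\mu_k(t))\,dt$, and put $\eta_k=\int_0^\infty\mathcal N_k(\mu(t))\,dt$. Then
$$E^\theta|\xi_k-\eta_k|\le C(e^{-\delta k}+e^k/\nu).\tag6$$
The $\eta_k$ are i.i.d., with mean $E[Z^2e^{\theta Z^2}]=s^3$ and all moments finite.

For the centered walk $W_j=\sum_{i\le j}(\eta_i-s^3)$ and large $K$, we use two standard ballot estimates:
$$P\bigl(\min_{j\le K}W_j\ge-a,\ W_K\le a\bigr)\le Ca^3K^{-3/2}\qquad(a\ge1),\tag7$$
$$P\bigl(\min_{j\le K}W_j\ge-b,\ W_K\le-b+C\bigr)\ge\delta K^{-3/2}\qquad(0\le b\le5\sqrt K).\tag8$$

For (7), the first third of the walk and the reversed last third must each avoid a barrier at distance $O(a)$. Each does so with probability $O(a/\sqrt K)$ [10]. The middle third must then land in an interval of length $2a$, which has the same bound by Berry–Esseen.

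For (8), Berry–Esseen gives $P(-b\le W_K\le-b+C)\ge\delta/\sqrt K$ when $C$ is large. At least one of the $K$ cyclic shifts of the increments keeps the walk on or above its chord.

### 4.2 Locality

From now on $h\ge(\log L)^2$ and $\nu\le6n$. Call $\Pi$ *$h$-tame* if every block has $x\le h\sqrt\ell$ and $v\le h/\sqrt\ell$, and no class has more than $h$ blocks. Each class has bounded intensity under any tilt. Lemma 1(a), (b), Hölder's inequality and the Poisson tail therefore give
$$P^\theta(\Pi\text{ is not }h\text{-tame})\le CLe^{-\delta h}.\tag9$$

Suppose $\Pi$ is $h$-tame. The blocks of length at most $a$ have total length at most $Cha$ and $\sum x_+\le Ch^2\sqrt a$. Blocks with $v\ge\lambda>0$ have length at most $h^2/\lambda^2$. With (3), this yields:

- **(T1)** For $\lambda\ge h^2/\sqrt r$, $Q(\lambda;N,N')$ is attained on an interval of at most $r$ points.
- **(T2)** $Q(\lambda;N,N')\le Ch^3/\lambda$ for all $\lambda>0$.
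- **(T3)** $G(r)\ge\Gamma_k-C$ whenever $r\ge h^8e^k$.

For (T3), use (T1) and integrate (3) over $\lambda\ge h^2/\sqrt r$. Each block contributes at least $g^+-x_+h^2/\sqrt r$.

Call the split $m$ *$(h,R)$-regular* if the following hold for all $1\le r\le R$.

- **(R1)** $Q_m(\lambda;R)=Q_m(\lambda;r)$ for $\lambda\ge h^2/\sqrt r$.
- **(R2)** $|\Psi_J(\lambda)|\le h^4\sqrt r$ for $0\le\lambda\le1/\sqrt r$ and every interval $J=(i,m]$ or $(m,i]$ of at most $r$ points.

Regularity remains typical when the data are weighted toward large gains.

**Lemma 2** *For $1\le R\le3n$,*
$$E\bigl[e^{\theta G(R)};\ 0\text{ is not }(h,R)\text{-regular}\bigr]\le CLe^{-\delta h}R^{s-1}.$$

*Proof:* Take $\nu=R$. Under covering, $G(R)\le\Gamma$, and tameness implies both (R1) and $Q(\lambda;R)\le Ch^3/\lambda$. By (4) and (9), the failure of either property contributes no more than the stated bound.

For (R2), fix a power of two $j\le R$ and let $\lambda=j^{-1/2}$. Consider the intervals $J$ adjacent to the split with $|J|\le\min(2j,R)$. It suffices to bound $\Psi_J(\lambda)$ below and $\Psi_J(0)$ above, and then sum the exceptional contributions over the $O(L)$ values of $j$.

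Since $E\psi(y,\lambda)\ge-C\lambda$, Doob's inequality gives $P(\min_J\Psi_J(\lambda)<-h\sqrt j)\le Ce^{-\delta h}$. This event is decreasing in the data, while $G(R)$ is increasing. By Harris's inequality and (5), it contributes at most $Ce^{-\delta h}R^{s-1}$.

In the other direction,
$$\Psi_J(0)\le Q(\lambda;R)+[\Psi_J(0)-\Psi_J(\lambda)],$$
and the first term is at most $Ch^3\sqrt j$. For $L_2$ the bracket is at most $4\sqrt j$. For $L_1$ it is at most $4U$, where $U$ counts the observations in $[0,\lambda)$ among the $4j$ nearest the split.

To bound $U$, replace each of those $4j$ observations that is below $\lambda$ by $-1$. The resulting gain $G'$ satisfies $G'\le G(R)\le G'+4\lambda U$. Given the modified data, $U$ is binomial with mean at most $C\sqrt j$. As $4\theta\lambda\le2$,
$$E[e^{\theta G(R)};U>h\sqrt j]\le E\bigl[e^{\theta G'+3U-h\sqrt j}\bigr]\le CR^{s-1}e^{(C-h)\sqrt j}.\qquad□$$

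The next lemma supplies independence between splits.

**Lemma 3** *Suppose $m$ and $m'=m+d$ are $(h,R)$-regular, $d\le3R$, and $1\le r\le d/h^{13}$. Delete the $\lfloor r\rfloor$ points on each side of $m'$, close the gap from the right, and compute $\tilde G_m$ from the remaining data. Then $\tilde G_m(r')\ge G_m(r')-1$ for all $r'\le R$.*

*Proof:* Let $\lambda_0=h^2\sqrt{3/d}$. For $\lambda\ge\lambda_0$, (R1) at $m$ gives an optimal interval within distance $d/3$ of $m$, and the deletion does not touch it.

For $\lambda<\lambda_0$, the deleted part of an optimal interval is a union or difference of two intervals adjacent to $m'$. By (R2) at $m'$, it contributes at most $2h^4\sqrt r$. The total loss is at most $2h^4\sqrt r\,\lambda_0\le1$. □

The process $\tilde G_m$ has the law of $G$ and is independent of the deleted points. Those points determine $G_{m'}(r')$ for all $r'\le r$.

### 4.3 A Barrier Estimate

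Let $c=3\sqrt3$. When $\kappa<3/2$ we may take $\theta=1/3$. Then $s=\sqrt3$, $s^3=c$ and $s-1-\theta c=-1$.

**Lemma 4** *Let $\kappa<3/2$ and $h=(\log L)^2$. For integers $1\le u\le L+1$ and real $0\le a\le h$,*
$$P\bigl(G(e^t)\ge ct-h\text{ for }t=1,\dots,u,\ \ G(e^u)\ge cu-a\bigr)\le h^Ce^{-u+a/3}u^{-3/2}.$$

*Proof:* For $u\le4h$ use (5) and Markov's inequality. Otherwise take $\nu=R=e^u$, assume covering, and tilt all classes. By Lemma 2, (4) and (9), irregular or untame outcomes contribute at most $CLe^{-\delta h}e^{-u+a/3}$. This is small enough, because $e^{-\delta h}$ is below every fixed power of $L$.

On the remaining outcomes, split the integral defining $G(r)$ at $\lambda=h^{-4}r^{-1/2}$. The lower part is at most 2 by (R2). The upper part involves only blocks of length at most $h^{10}r$. So the event implies $\Gamma_k\ge ck-2h$ for all $k\le u$, and also $\Gamma\ge cu-a$. By (4), its probability is at most
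$$Ce^{-u+a/3}\Bigl[e^{-h/3}+P^\theta\bigl(\Gamma_k\ge ck-2h\text{ for }k\le u,\ \ \Gamma\le cu+h\bigr)\Bigr].$$

Put $k_0=\lceil h\rceil$. Outside an event of $P^\theta$-probability $Ce^{-\delta h}$, Lemma 1(b) gives $\Gamma_{k_0}\le Ch$, and (6) gives $\sum_{k_0<k\le u-k_0}|\xi_k-\eta_k|\le1$. The centered walk formed from these $\eta_k$ then stays above $-Ch$ and ends below $Ch$. Apply (7). □

## 5 The Best Split

Let $V_n=\max_{0\le m\le n}G_m(m,n-m)$. This is the gain of the best nonnegative unimodal fit. It cannot decrease when data are added at either end.

**Theorem 1** *If $\kappa<3/2$, then $E\bigl|V_n-cL+\tfrac92\log L\bigr|=O(\log\log L)$.*

*Proof:* Let $\theta=1/3$, $h=(\log L)^2$ and $b=\frac92\log L$, so that $e^{b/3}=L^{3/2}$.

*Upper bound.* Put $u=\lceil L\rceil$ and $R=e^u$. We first show that, except with probability $L^Ce^{-h/6}$,
$$G_m(R)-G_m(e^t)\le c(u-t)+h/2\qquad(0\le m\le n,\ \ 1\le t\le u).\tag{10}$$

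Let $H=L^2$. By Lemma 2 with $\theta=0$, we may assume all these splits are $(H,R)$-regular. Fix $t$, and put $\lambda=H^2e^{-t/2}$ and $D=\max(1,\lfloor e^t/H^{12}\rfloor)$. By (R1), the left side of (10) is at most $\int_0^\lambda Q_m(\cdot\,;R)$.

Round $m$ down to a multiple $m_0$ of $D$. If $D>1$, then (R2) shows that extending an interval to reach $m_0$ costs at most $2H^4\sqrt D$ at levels below $\lambda$. In all cases the left side of (10) is therefore at most
$$2+\int_0^\lambda Q_{m_0}(\cdot\,;2R).$$

Apply Section 4.1 at $m_0$ with $\nu=2R$, assuming covering and $H$-tameness. Blocks shorter than $D$ contribute at most $C$ to this integral. By (4), the others contribute more than $c(u-t)+h/2-C$ with probability at most $L^Ce^{-(u-t)-h/6}$. There are at most $L^Ce^{u-t}$ choices of $m_0$. Summing over these and over $t$ proves (10).

Now suppose (10) holds and $V_n\ge cu-a$, where $0\le a\le h/2$. Since $V_n\le\max_mG_m(R)$, some split satisfies the event of Lemma 4. Hence
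$$P(V_n\ge cu-a)\le h^Ce^{a/3}L^{-3/2}+L^Ce^{-h/6}.$$
For $a=b-C_0\log h$ with $C_0$ large, this is at most $1/h$. Also (5) gives $P(V_n>cL+z)\le Ce^{-z/3}$. Since $b\le h$, these two bounds yield $E(V_n-cL+b)_+=O(\log h)$.

*Lower bound, first moment.* Take $\nu=n$ and a large constant $C_0$. Put
$$k_0=\lceil C_0\log h\rceil,\quad k_1=\lceil h\rceil,\quad k_3=\lfloor L-C_0\log h\rfloor,\quad k_2=k_3-k_1.$$
Tilt the classes in $(k_0,k_3]$. Apply (8) on $(k_0,k_1]$, $(k_1,k_2]$ and $(k_2,k_3]$, with drops $0$, $0$ and $b$. The three probabilities are at least $\delta h^{-3/2}$, $\delta L^{-3/2}$ and $\delta h^{-3/2}$.

By (6), the coupling errors on these stretches exceed 1 with probabilities at most $Ch^{-\delta C_0}$, $Ce^{-\delta h}$ and $Ch^{-C_0}$. Each is negligible next to the corresponding probability above. The stretches are independent. Using (9), with $P^\theta$-probability at least $\delta h^{-3}L^{-3/2}$ the process is $h$-tame and
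$$\Gamma_k-\Gamma_{k_0}\ge c(k-k_0)-b\,1\{k>k_2\}-C\qquad(k_0\le k\le k_3),$$
$$\Gamma_{k_3}-\Gamma_{k_0}\le c(k_3-k_0)-b+C.$$
By (4), undoing the tilt multiplies this probability by at least $\delta e^{-(k_3-k_0)}L^{3/2}$.

Now let $u=\lfloor L\rfloor$ and $R=e^u$. For a large constant $C_1$ put
$$\beta(t)=ct-C_1\log h-b\,1\{t>u-2h\}.$$
By (T3), the event just constructed implies $G(e^t)\ge\beta(t)$ for $t=1,\dots,u$.

Let $\mathcal E_m$ be the event that these inequalities hold at $m$ and that $m$ is $(h,R)$-regular. By Lemma 2, requiring regularity removes probability at most $L^Ce^{-\delta h}/n$. Together with Lemma 4, this gives
$$h^{-4}/n\le P(\mathcal E_m)\le h^C/n.$$

*Lower bound, second moment.* For $1\le d\le n$ let $t=\lfloor\log(d/h^{13})\rfloor$. For the $O(h^{13})$ distances with $t<1$, bound $P(\mathcal E_m\cap\mathcal E_{m+d})$ by $P(\mathcal E_m)$. For the others, Lemma 3 with $r=e^t$ gives
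$$P(\mathcal E_m\cap\mathcal E_{m+d})\le P\bigl(G(e^j)\ge\beta(j)-1,\ j\le u\bigr)\;P\bigl(G(e^j)\ge\beta(j),\ j\le t\bigr).\tag{11}$$

By Lemma 4, the first factor is at most $h^C/n$. The second is at most $h^Ce^{-t}t^{-3/2}$ for $t\le u-2h$, and at most $h^Ce^{-t}$ for the $O(h)$ larger values of $t$. Each $t$ arises from $O(h^{13}e^t)$ distances.

Thus $M=\sum_{m=1}^n1_{\mathcal E_m}$ has $EM\ge h^{-4}$ and $EM^2\le h^C$, so $P(M>0)\ge h^{-C}$. These events use at most $3n$ consecutive observations. Hence, for some constant $C_2$,
$$P(V_{3n}\ge cL-b-C\log h)\ge h^{-C_2}.$$

Finally, cut the $n$ observations into $\lceil h^{C_2+1}\rceil$ nearly equal runs and apply this bound to each. The shorter length lowers the threshold by $O(\log h)$, and the runs are independent. So $V_n\ge cL-b-C\log h$ except with probability $e^{-h}$. Since $V_n\ge0$, we obtain $E(cL-b-V_n)_+=O(\log h)$. □

For $\kappa\ge3/2$ the value $\theta=1/3$ is not available. The lower bound then uses one short, unusually high block in addition to the tilt.

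**Theorem 2** *If $3/2\le\kappa<\infty$, then $V_n/L\to2\kappa\sqrt{\kappa/(\kappa-1)}$ in probability.*

*Proof:* This is the $L_2$ setting. Let $\theta_0=1/(2\kappa)$. The claimed limit is the value of $s/\theta$ at $\theta_0$. For $0<\theta<\theta_0$, (5) gives $P(V_n>zL)\le Cn^{s-\theta z}$, which proves the upper bound.

For the lower bound let $\gamma=\theta s^3-s+1$. This increases from 0 to 1 as $\theta$ goes from 0 to $1/3$. Put $a=(1-\gamma)L/\theta$, so that $a+s^3L=(s/\theta)L$.

Let $I$ be the Cramér rate function of $y$. Legendre duality gives $\theta_0=\inf_{w>0}I(w)/w^2$. Given $\varepsilon>0$, choose $w$ nearly attaining this infimum and $\theta$ near $\theta_0$. For $\ell=\lceil a/w^2\rceil$, Cramér's theorem then gives
$$P(g_\ell^+\ge a)\ge n^{\gamma-1-\varepsilon}.$$

Repeat the first moment construction with $h=L^2$, using the single stretch $(k_0,k_3]$ and drop 0. Require also a block of length $\ell$ with $g^+\ge a$. Its class is below $k_0$, so it is untilted and independent of the stretch. Undoing the tilt costs a factor of at least $\delta n^{-\gamma}$. Failures of tameness or regularity have probability at most $CLe^{-\delta L^2}$.

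So there is a $t_0=O(\log L)$ for which the event
$$\mathcal E_m:\quad m\text{ is }(h,R)\text{-regular and }G_m(e^t)\ge a+s^3t-C\log L\text{ for }t_0\le t\le u$$
has probability at least $n^{-1-2\varepsilon}$.

By (5), the inequality at a single $t$, even weakened by 1, has probability at most $L^Cn^{\gamma-1}e^{-\gamma t}$. At $t=u$ this is $L^C/n$. Use these bounds for the two factors in (11), and the trivial bound for the $L^C$ distances with $t<t_0$. This gives $EM^2\le L^C$, and hence $P(M>0)\ge n^{-5\varepsilon}$.

Cutting the data into $\lceil n^{6\varepsilon}\rceil$ runs shows that $V_n\ge(1-7\varepsilon)(s/\theta)L$ with probability tending to 1. □

## 6 Unimodal Regression

It remains to add the negative level sets, which supply the normal fluctuations.

**Theorem 3** *In the $L_1$ setting, and in the $L_2$ setting with $\kappa<3/2$,*
$$ET_n=(1+3\sqrt3)\log n-\tfrac92\log\log n+O(\log\log\log n),$$
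*and $\bigl(T_n-(1+3\sqrt3)\log n\bigr)/\sqrt{3\log n}$ converges in distribution to $N(0,1)$.*

*In the $L_2$ setting with $\kappa\ge3/2$, $T_n/\log n\to1+2\kappa\sqrt{\kappa/(\kappa-1)}$ in probability. This limit exceeds $1+3\sqrt3$ when $\kappa>3/2$.*

*Proof:* Let $k=\lfloor n/3\rfloor$, and let $V'$ be the analog of $V_n$ for the middle $n-2k$ points. By (1) and monotonicity,
$$A_k+A'_k+V'\le T_n\le A_n+A'_n+V_n.\tag{12}$$

Lemma 1(a), (c) and $g\le|xv|$ give $E(g_\ell^-)^j=\frac12EZ^{2j}+O(\ell^{-\delta})$ for each fixed $j$. By Observation 2,
$$EA_m=\sum_{\ell\le m}Eg^-_\ell/\ell=\tfrac12\log(m+1)+O(1).$$
Since $A_m$ is monotone, $E|A_n-A_k|=O(1)$. Likewise $E|A_N-A_k|=O(1)$ for the geometric $N$ with $\nu=n$.

The variable $A_N$ is compound Poisson with $j$th cumulant $\frac12EZ^{2j}L+O(1)$. Hence $(A_k-L/2)/\sqrt{3L/2}\Rightarrow N(0,1)$, and $A'_k$ is an independent copy of $A_k$. The claims now follow from (12) and Theorems 1 and 2. The final comparison holds because $s/\theta$ is strictly decreasing on $(0,1/3]$. □

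Measuring the gain against the best constant fit, in place of the true constant, subtracts $g_n$, which has bounded mean. So Theorem 3 also holds for the statistic that tests homogeneity.

**Theorem 4** *In either setting, if the noise is continuous, then in probability*
$$\frac{S_n}{\log n}\to\begin{cases}1+\sqrt3&\text{if }\kappa\le3/2,\\[2pt]1+\sqrt{\kappa/(\kappa-1)}&\text{if }\kappa\ge3/2.\end{cases}$$
*This holds for any choice among the optimal splits.*

*Proof:* Let $\theta_*=\min(1/3,1/(2\kappa))$ and $s_*=(1-2\theta_*)^{-1/2}$. By (1) and the results above, with probability tending to 1 every optimal split $m$ has positive gain at least $(s_*/\theta_*-o(1))L$, and $A_m,A'_{n-m}\ge(\frac12-o(1))L$. The latter forces $\min(m,n-m)\ge n^{1-\varepsilon}$ for each fixed $\varepsilon>0$.

Since $v_\ell\ge\lambda$ exactly when $\Psi(\lambda)\ge0$, Berry–Esseen gives
$$P(v_\ell\ge\lambda)=\tfrac12+O(|\lambda|\sqrt\ell+\ell^{-1/2}).\tag{13}$$

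*Positive level sets.* Fix $0<\theta<\theta_*$ and a small real $\omega$. Give each block the weight $\exp(\theta g^++\omega1\{v>0\})$. By (2) and (13), its mean is $a_\ell=\alpha+O(\ell^{-\delta})$, where $\alpha=(1+e^\omega s)/2\ge1$.

Let $b_j$ be the expected product of the weights in an isotonic regression of $j$ points. Observation 2 gives $\sum b_jz^j=\exp(\sum a_\ell z^\ell/\ell)$. Therefore
$$jb_j=\sum_{\ell\le j}a_\ell b_{j-\ell}\le C\sum_{i<j}b_i\le Cj^\alpha,$$
where the last step takes $z=e^{-1/j}$. For any split, the expected product over both sides is thus at most $Cn^{e^\omega s-1}$.

Consider the event that some split has positive gain at least $(s/\theta-\varepsilon)L$, while its number of positive level sets differs from $sL$ by at least $\zeta L$ in the direction of $\omega$. By Markov's inequality, its probability is at most
$$Cn^{\,s(e^\omega-1-\omega)-|\omega|\zeta+\theta\varepsilon}.$$
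Given $\zeta>0$, choose $|\omega|$ small, then $\varepsilon$ small, then $\theta$ near $\theta_*$. The exponent is then negative for both signs of $\omega$. So optimal splits have $(s_*+o(1))L$ positive level sets, in probability.

*Negative level sets.* The joint factorial moments of cycle counts are at most those of independent Poisson variables with means $1/\ell$. So a count of blocks of a given kind, with mean at most $\mu$, has $j$th factorial moment at most $\mu^j$. By (13) and Chebyshev's inequality, the increasing regression of all $n$ points has $(\frac12+o(1))L$ negative level sets.

Let $\lambda=n^{-1/2+\varepsilon}$. The expected number of points which that regression fits below $-\lambda$ is $\sum_{\ell\le n}P(v_\ell<-\lambda)\le Cn^{1-2\varepsilon}$. With probability tending to 1, they all lie among the first $n^{1-\varepsilon}$. By Observation 1, all prefixes of length at least $n^{1-\varepsilon}$ then have the same level sets below $-\lambda$.

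For each prefix, (13) bounds the expected number of level sets with values in $[-\lambda,0)$ by $\mu=2\varepsilon L+C$. That number exceeds $\zeta L$ with probability at most $(e\mu/\zeta L)^{\zeta L}$, which is below $n^{-2}$ when $\varepsilon$ is small. A union bound over prefixes shows that the left side of an optimal split has $(\frac12+o(1))L$ negative level sets. The right side is the same. □

## 7 Final Comments

When $\kappa<3/2$, searching for the mode multiplies the expected gain from noise by $1+3\sqrt3\approx6.2$ relative to isotonic regression. It leaves the scale of the fluctuations unchanged.

For Gaussian least squares, $ET_n=\sum_i\operatorname{cov}(\hat y_i,y_i)$ is the degrees of freedom of the fit. In isotonic regression the number of level sets is an unbiased estimate of this quantity [11]. For unimodal regression of a constant signal, Theorems 3 and 4 show that it is too small by the asymptotic factor $(1+3\sqrt3)/(1+\sqrt3)=4-\sqrt3\approx2.27$.

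The threshold on $\kappa$ matters for binary responses. A standardized Bernoulli variable with $p<1/2$ has $\kappa=\sinh(z)/z$, where $z=\log((1-p)/p)$. The least squares constant therefore leaves its Gaussian value when $p$ falls below about $0.165$.

Several questions remain. We expect the error in Theorem 1 to be $O(1)$, but have not proved this. For $\kappa\ge3/2$ we have only the leading term. Unequal weights are not covered, since Observation 2 needs exchangeability. Finally, the approximations improve only with $\log n$, so critical values for moderate $n$ are best simulated, which the prefix algorithms of [18] make inexpensive.

## References

[1] Abramson, J. and Pitman, J. (2010), "Concave majorants of random walks and related Poisson processes", arXiv:1011.3262.

[2] Aïdékon, E. and Shi, Z. (2010), "Weak convergence for the minimal position in a branching random walk: a simple proof", *Period. Math. Hungar.* **61**.

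[3] Baraud, Y. (2026), "Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not", arXiv:2611.17082.

[4] Bellec, P.C. (2018), "Sharp oracle inequalities for least squares estimators in shape restricted regression", *Ann. Statist.* **46**.

[5] Bramson, M. (1978), "Maximal displacement of branching Brownian motion", *Comm. Pure Appl. Math.* **31**.

[6] Brunk, H.D. (1964), "A generalization of Spitzer's combinatorial lemma", *Z. Wahrsch. Verw. Gebiete* **2**.

[7] Chatterjee, S. and Lafferty, J. (2019), "Adaptive risk bounds in unimodal regression", *Bernoulli* **25**.

[8] Flammarion, N., Mao, C. and Rigollet, P. (2019), "Optimal rates of statistical seriation", *Bernoulli* **25**.

[9] Groeneboom, P. and Pyke, R. (1983), "Asymptotic normality of statistics based on the convex minorants of empirical distribution functions", *Ann. Probab.* **11**.

[10] Kozlov, M.V. (1976), "On the asymptotic behavior of the probability of non-extinction for critical branching processes in a random environment", *Theory Probab. Appl.* **21**.

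[11] Meyer, M. and Woodroofe, M. (2000), "On the degrees of freedom in shape-restricted regression", *Ann. Statist.* **28**.

[12] Robertson, T., Wright, F.T. and Dykstra, R.L. (1988), *Order Restricted Statistical Inference*, Wiley.

[13] Shao, Q.-M. (1995), "On a conjecture of Révész", *Proc. Amer. Math. Soc.* **123**.

[14] Shepp, L.A. and Lloyd, S.P. (1966), "Ordered cycle lengths in a random permutation", *Trans. Amer. Math. Soc.* **121**.

[15] Soloff, J.A., Guntuboyina, A. and Pitman, J. (2019), "Distribution-free properties of isotonic regression", *Electron. J. Statist.* **13**.

[16] Sparre Andersen, E. (1954), "On the fluctuations of sums of random variables II", *Math. Scand.* **2**.

[17] Spitzer, F. (1956), "A combinatorial lemma and its application to probability theory", *Trans. Amer. Math. Soc.* **82**.

[18] Stout, Q.F. (2000), "Optimal algorithms for unimodal regression", *Computing Science and Statistics* **32**. Revised as "Unimodal regression via prefix isotonic regression", *Comput. Statist. Data Anal.* **53** (2008).

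## A Cycles and Level Sets

We recall the argument of [6, 17] for Observation 2, in the decreasing case. First suppose that $\psi$ is continuous and strictly decreasing in $\lambda$, and that distinct sets of observations have distinct values.

Take a permutation of the observations. On a cycle with value $v$, the numbers $\psi(y_i,v)$ sum to zero, and no proper nonempty subcollection does. So exactly one rotation of the cycle has all its proper partial sums negative. Concatenate these rotations in decreasing order of value.

By convexity and summation by parts, giving each cycle its value is the unique decreasing isotonic regression of this arrangement. The arrangement therefore determines the cycles, so the map from permutations to arrangements is a bijection. Exchangeability of the data gives Observation 2.

The two metrics follow by perturbation. For $L_2$, move the data slightly to remove ties. For $L_1$, use the losses $\sqrt{(y-a)^2+\varepsilon^4}-\varepsilon a$ along a sequence $\varepsilon\to0$. These almost surely have no ties. Their block values converge to the largest medians, and their regressions converge to the largest $L_1$ regression. There are only finitely many bijections, so one of them occurs along a subsequence, and it has the required property in the limit.
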